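# The Threshold for Exact Convergence of a Two-Layered ReLU Network with $\ell_1$ and $\ell_2$ Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gradient descent for a bias-free network with one ReLU output, trained on $N$ Gaussian samples in $\mathbb R^d$ with the penalty $\frac\lambda2\|w\|_2^2$ or $\frac\lambda2\|w\|_1^2$. The existing guarantee of convergence to the optimal solution $\hat w$ has probability below $1/2$ and needs a small, sample-dependent $\lambda$. We identify a single number $\kappa$ that decides the outcome. For a unit teacher $w^*$ and $d\ge\log^4N$, it is $\frac{\lambda}{1+\lambda}\sqrt{d^3/N}$ in the $\ell_2$ case and $\lambda d^{3/2}\|w^*\|_1$ in the $\ell_1$ case. If $N\ge Cd$ and $\kappa\to0$, the randomly initialized iteration converges linearly to the unique global minimizer with probability tending to one. If $\kappa\to\infty$, under further conditions stated below, it converges to a non-optimal point with probability tending to one. For a fixed $\ell_2$ coefficient, the sample size needed for exact convergence is therefore of order $d^3$.

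## 1 Introduction

A single ReLU unit is the simplest network whose training loss is both non-convex and non-smooth. Tian [2] showed that, without a penalty, its expected gradient dynamics reach the teacher weight $w^*$ with probability at least $(1-\varepsilon)/2$ from a small random start.

Theorem 5 of Kong [1] extends this statement to the two penalties above, with probability $\frac{1-\varepsilon}2(1-A_d)$, where $A_d$ is a binomial tail. There $\lambda$ must be so small that no sample changes its activation between $w^*$ and $\hat w$, and a fixed value such as $\lambda=0.5$ is left open. The argument uses the expected gradient in continuous time, although $\hat w$ depends on the sample, and the displayed update carries the penalty with the opposite sign. We analyze the discrete descent iteration on the sampled loss, and use no result of [1].

Stronger guarantees are known when the optimum is a perfect fit. Soltanolkotabi [3] proved linear convergence of projected gradient descent from the origin with an optimal number of samples. Yehudai and Shamir [4] obtained high probability over the initialization for the population loss. Tinaz, Xie and Soltanolkotabi [5] treat two neurons fitting a linear target on finite data. For penalized problems, Dinh and Xin [6] analyze a different algorithm, a relaxed variable splitting.

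For smooth losses, the empirical landscape is understood at $N\gtrsim d\log d$ [7] and at $N\gtrsim d$ [8]. Both works assume three derivatives, which excludes ReLU. Jin et al. [9] emphasize that sampling creates shallow local minima, and seek approximate minimizers of the population loss instead. To our knowledge, no earlier work determines when gradient descent reaches the exact minimizer of the penalized empirical ReLU loss.

We answer this question from both sides.

- **Theorem 3** raises the probability of convergence to $1-C\kappa-o(1)$ and gives a linear rate. When $N\gg d^3$, it allows any $\ell_2$ coefficient.
- **Theorem 4** bounds the same probability above by $e^{1-c\kappa}+o(1)$. It requires $d$ and $N/d$ to exceed a power of $\log N$. In the $\ell_1$ case it concerns a class of dense teachers and $\lambda=o(d^{-3/2})$.

Informally, suppose the penalty turns the optimum away from $w^*$ by an angle $s$. A sample near its kink then has a label of size about $s$, and switching it on moves its own pre-activation by about $sd/N$. Roughly $\kappa=sd$ samples lie that close to their kinks, and each of them can be stable both on and off.

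Several tools come from earlier work. Leave-one-out comparison is standard in high-dimensional estimation [10, 11]. Monotonicity of the angle to the teacher is used as in [4]. The counting argument of Lemma 7 is of the kind used for stable compression schemes and scenario optimization [12, 13].

## 2 Preliminary

Let $d\ge2$, and let the rows $x_1,\dots,x_N$ of $X$ be independent with law $\mu=\mathcal N(0,I_d)$. Write $X_S$ for the matrix of rows indexed by $S$, and $\|\cdot\|$ for the Euclidean or operator norm. Let $\sigma(z)=\max(z,0)$ and $y=\sigma(Xw^*)$. By scaling we take $\|w^*\|=1$. For $\lambda>0$ the loss is
$$E(w)=\frac1{2N}\|y-\sigma(Xw)\|^2+\frac\lambda2R(w),\qquad R(w)=\|w\|_2^2\ \text{ or }\ \|w\|_1^2 .$$

Let $D(w)=\mathrm{diag}(1[x_i^\top w>0])$ and $g(w)=\frac1NX^\top D(w)(Xw-y)$. For $\eta\in(0,1]$ the iteration is
$$w^{t+1}=w^t-\frac{\eta}{1+2\lambda}\big(g(w^t)+\lambda w^t\big)\quad(\ell_2),\qquad w^{t+1}=\mathrm{prox}_{\eta\lambda R/2}\big(w^t-\eta g(w^t)\big)\quad(\ell_1).\tag{1}$$
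Here $\mathrm{prox}_f(u)$ minimizes $f(w)+\frac12\|w-u\|^2$; it is non-expansive for convex $f$. The proximal step allows $\hat w$ to have zero coordinates. The plain sign-gradient step is treated in Remark 1.

Put $L=\log N$, $m=\max(d,L^4)$, $\omega=\log(eN/m)$ and $q=1-\eta/2$. The following notation handles both penalties at once.

| | $\beta$ | $\psi(v)$ | $\Lambda$ | $s$ |
|---|---|---|---|---|
| $\ell_2$ | $1/(1+2\lambda)$ | $0$ | $0$ | $\frac{\lambda}{1+\lambda}\sqrt{m/N}$ |
| $\ell_1$ | $1$ | $\frac\lambda2\lVert v\rVert_1^2$ | $\lambda d$ | $\lambda\sqrt d\,\lVert w^*\rVert_1$ |

Every $\zeta\in\partial\psi(v)$ satisfies $\|\zeta\|\le\Lambda\|v\|$. We define
$$\kappa=ms,\qquad \delta=(m/N)^{1/3}+\Lambda .$$

In the variable $v=w/\beta$ we have $E(\beta v)=\|y\|^2/(2N)+\beta\,\mathcal E(v)$, where
$$\mathcal E=F-K+\psi,\qquad F(v)=\frac{\beta}{2N}\|\sigma(Xv)\|^2+\frac{1-\beta}4\|v\|^2,\qquad K(v)=\frac1N\sum_iy_i\sigma(x_i^\top v).$$
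The functions $F$, $K$ and $\psi$ are convex, and $F$ is $C^1$. We write $\nabla K(v)$ for the subgradient $\frac1NX^\top D(v)y$. Then (1) reads
$$v^{t+1}=T(v^t),\qquad T(v)=\mathrm{prox}_{\eta\psi}\big(v-\eta\nabla F(v)+\eta\nabla K(v)\big).$$
If $v\ne0$ makes the angle $\theta$ with $w^*$, Tian's formula [2] gives
$$G(v):=\mathbb E\,\nabla K(v)=\frac1{2\pi}\Big((\pi-\theta)w^*+\sin\theta\,\frac v{\|v\|}\Big),\qquad\|G(v)\|\le\tfrac12 .\tag{2}$$

The letters $c,C$ denote positive absolute constants that may change from line to line.

## 3 Theoretical Analysis

We first round off the kinks of $K$ coarsely enough to make the loss strongly convex near $w^*$. This shows that few samples are near their kinks, which in turn permits a finer rounding. We then show that the minimizer of the finely rounded loss is the true optimum and attracts the iteration.

In Sections 3.1–3.3 we assume
$$N/m\ge C_*,\qquad \omega(s+\delta)\le1/C_*,\tag{3}$$
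where $C_*$ is a large absolute constant, chosen after the others. In particular $\omega\le L$ and $\omega^4\le m$.

### 3.1 Preparation

**Lemma 1**: There is an event $\Omega$ of probability at least $1-C/N$ on which the following hold, with $\epsilon=C(m/N)^{1/3}$.

(a) For every index set $S$, we have $\|X_S\|^2\le C_1(m+|S|\omega)$, and $\|X_S^\top z\|\ge(\sqrt d-C\sqrt{|S|L})\|z\|$ for all $z$.

(b) For every intersection $H$ of at most three affine half-spaces, the empirical measure $\mu_N$ satisfies
$$|\mu_N(H)-\mu(H)|\le C\big(\sqrt{\mu(H)m\omega/N}+m\omega/N\big).$$

(c) For every $v\ne0$, we have $\|\frac1NX^\top D(v)X-\frac12I\|\le\epsilon$ and $\|\nabla K(v)-G(v)\|\le\epsilon$.

(d) $\|\frac1NX^\top y-\frac12w^*\|\le C\sqrt{m/N}$.

*Proof*: (a) For a $d\times j$ standard Gaussian matrix $M$, with probability at least $1-2e^{-t^2/2}$ all unit $z$ satisfy $\big|\|Mz\|-\sqrt d\big|\le\sqrt j+t$ [14, Corollary 5.35]. Take $t^2=6j\log(eN/j)$, and apply a union bound over $j$ and the at most $(eN/j)^j$ sets of size $j$. Finally use $j\log(eN/j)\le m+j\omega$.

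(b) We use the relative Vapnik–Chervonenkis inequalities [15, Theorem 5.1]. For a class with shatter coefficient $\mathsf S$, with probability at least $1-2/N$ all its members satisfy
$$\mu-\mu_N\le u\sqrt\mu,\qquad\mu_N-\mu\le u\sqrt{\mu_N},\qquad\text{where } u^2=\tfrac4N\log\big(4N\,\mathsf S(2N)\big).$$
Hence $|\mu_N-\mu|\le u\sqrt\mu+u^2$. Sauer's lemma gives $\mathsf S(2N)\le(2eN/(d+1))^{3(d+1)}$, so $u^2\le Cm\omega/N$.

(c) This is a version of the weight distribution condition of [16]. Let $H=\{x:x^\top v>0,\ x^\top v'>0\}$ and $\|h\|=1$. Then
$$1_H(x)\min\{(x^\top h)^2,2\omega\}=\int_0^{2\omega}1[x\in H,\ (x^\top h)^2>t]\,dt .$$
Each set in the integral is a disjoint union of two sets covered by (b). So the empirical and true means of the left side differ by at most $C\omega\sqrt{m\omega/N}$.

By (b), at most $Cm\omega$ samples have $(x_i^\top h)^2>2\omega$. By (a), removing the truncation changes the empirical mean by at most $Cm\omega^2/N$. It changes the true mean by at most $4e^{-\omega}$. Thus $\frac1N\sum_i1_H(x_i)x_ix_i^\top$ is within $\epsilon$ of its mean, uniformly in $v$ and $v'$. Now take $v'=v$ and $v'=w^*$.

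(d) The component along $w^*$ is $\|y\|^2/N-\frac12$. Given $y$, the orthogonal component is $\|y\|/N$ times a standard Gaussian vector in dimension $d-1$. Bernstein's inequality and the chi-square tail bound give the claim. $\Box$

Integrating (c) along a segment gives, on $\Omega$,
$$\big\|\nabla F(v)-\nabla F(v')-\tfrac12(v-v')\big\|\le\epsilon\|v-v'\|\qquad\text{for all }v,v'.\tag{4}$$

**Lemma 2**: If $\|v-w^*\|\le\frac12$, $0\le\gamma\le\frac14$ and $\tau\ge0$, then
$$\mu\{x:|x^\top v|\le\gamma\,\sigma(x^\top w^*)+\tau\}\le C(\gamma\|v-w^*\|+\tau).$$

*Proof*: Write $w^*=av+h$ with $h\perp v$. Then $|a|\le2$ and $\|h\|\le\|v-w^*\|$. On the set in question, $|x^\top v|\le2\gamma|x^\top h|+2\tau$. The variable $x^\top v$ is independent of $x^\top h$ and has density at most $1$. $\Box$

**The rounded loss.** For $0<\gamma\le\frac1{100}$ define
$$\phi_\gamma(z,y)=\begin{cases}(z+\gamma y)^2/(4\gamma),&|z|\le\gamma y,\\ y\sigma(z),&\text{otherwise,}\end{cases}\qquad K_\gamma(v)=\frac1N\sum_i\phi_\gamma(x_i^\top v,y_i).$$
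The derivative $\partial_z\phi_\gamma$ is continuous and lies in $[0,y]$. Put $K_0=K$ and $\mathcal E_\gamma=F-K_\gamma+\psi$, and let
$$W_\gamma(v)=\{i:y_i>0,\ |x_i^\top v|\le\gamma y_i\},\qquad \chi_\gamma(v)=\frac{\|X_{W_\gamma(v)}\|^2}{N\gamma}.$$
For $i\in W_\gamma(v)$ we have $y_i\le\gamma y_i+|x_i^\top(v-w^*)|$, and so
$$y_i\le2|x_i^\top(v-w^*)|.\tag{5}$$

Membership in $W_\gamma(v)$ is defined by three half-spaces. On $\Omega$ and for $\|v-w^*\|\le\frac12$, Lemmas 1(b) and 2 therefore give $|W_\gamma(v)|\le C(N\gamma\|v-w^*\|+m\omega)$. By Lemma 1(a),
$$\chi_\gamma(v)\le C_2\Big(\omega\|v-w^*\|+\frac{m\omega^2}{N\gamma}\Big).\tag{6}$$

Fix $A=500\max(C_1,C_2,1)$ and set
$$\mathcal B=\Big\{v:\|v-w^*\|\le\frac1{A\omega}\Big\},\qquad\gamma_0=\frac{Am}N,\qquad\gamma_1=\omega^2\gamma_0 .$$
By (3), $\gamma_1\le\frac1{100}$. On $\Omega$ we also have $4\|x_i\|^2/N\le\gamma_0$ for every $i$.

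A superscript $(i)$ means that sample $i$ is deleted from all sums, with the factor $1/N$ kept. Let $v_\gamma$ and $v_\gamma^{(i)}$ be the lexicographically first minimizers over $\mathcal B$ of $\mathcal E_\gamma$ and $\mathcal E_\gamma^{(i)}$. Then $v_\gamma^{(i)}$ is independent of $x_i$.

Call $v\in\mathcal B$ *$\nu$-stationary* for $\mathcal E_\gamma$ if the set $\nabla F(v)-\nabla K_\gamma(v)+\partial\psi(v)+N_{\mathcal B}(v)$ contains a vector of norm at most $\nu$. Here $N_{\mathcal B}$ is the normal cone. The definition for $\mathcal E_\gamma^{(i)}$ is the same, and minimizers over $\mathcal B$ are $0$-stationary. If $v$ is $\nu$-stationary and $v'$ is $\nu'$-stationary for a function that is $\frac14$-strongly convex on $[v,v']$, then
$$\|v-v'\|\le4(\nu+\nu').\tag{7}$$

**Lemma 3**: On $\Omega$, the following hold for $0<\gamma\le\frac1{100}$. They also hold with $K_\gamma,K_{\gamma'},\mathcal E_\gamma,v_\gamma$ replaced by their versions with any one sample deleted.

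(a) On any convex subset of $\mathcal B$, the map $\nabla K_\gamma$ is Lipschitz with constant $\sup\chi_\gamma$. If this supremum is at most $\frac1{100}$, then $\mathcal E_\gamma$ is $\frac14$-strongly convex there. For $\gamma\ge\gamma_1$ we have $\chi_\gamma\le\frac1{100}$ on all of $\mathcal B$.

(b) If $\gamma\ge\gamma_1$, $0\le\gamma'\le\gamma$, $v\in\mathcal B$ and $W=W_\gamma(v)$, then
$$\|\nabla K_{\gamma'}(v)-\nabla K_\gamma(v)\|\le\tfrac2N\|X_W\|\,\|X_W(v-w^*)\|\le\gamma\|v-w^*\|.$$

(c) $\|v_\gamma-w^*\|\le Cs$.

*Proof*: (a) Along a segment, the derivative of $\nabla K_\gamma$ is given almost everywhere by the matrix
$$\frac1{2N\gamma}\sum_i1[\,|x_i^\top v|<\gamma y_i]\,x_ix_i^\top,$$
whose norm is at most $\chi_\gamma(v)$. Deleting a sample can only reduce this matrix, and it reduces the curvature of $F$ by at most $\|x_i\|^2/N\le\gamma_0$. Now use (4) and (6).

(b) The difference equals $\frac1N\sum_{i\in W}z_ix_i$ with $|z_i|\le y_i$. Apply (5), and then $\chi_\gamma\le\frac1{100}$.

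(c) We have
$$\nabla F(w^*)-\nabla K_\gamma(w^*)=(1-\beta)\big(\tfrac12w^*-\tfrac1NX^\top y\big).\tag{8}$$
Deleting sample $i$ changes this by at most $(1-\beta)\|x_i\|^2/N$. Subgradients of $\psi$ at $w^*$ have norm at most $s$. By Lemma 1(d), $w^*$ is therefore $Cs$-stationary for every $\mathcal E_\gamma$ and $\mathcal E_\gamma^{(i)}$.

Let $\bar\gamma=\max(\gamma,\gamma_1)$. By (b), $v_\gamma$ is $\bar\gamma\|v_\gamma-w^*\|$-stationary for $\mathcal E_{\bar\gamma}$. So (7) gives $\|v_\gamma-w^*\|\le Cs+4\bar\gamma\|v_\gamma-w^*\|$, which proves the claim. The same argument applies to $v_\gamma^{(i)}$. $\Box$

By (3) and Lemma 3(c), these minimizers lie in the interior of $\mathcal B$.

**Lemma 4**: Let $\gamma_0\le\gamma\le\frac1{100}$ and $\tau\ge0$. Let $Z$ be the number of indices $i$ such that $|x_i^\top v_\gamma|\le\gamma y_i+\tau$ and $\chi_\gamma\le\frac1{100}$ on $[v_\gamma,v_\gamma^{(i)}]$. Then $\mathbb E[Z1_\Omega]\le CN(\gamma s+\tau)$.

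*Proof*: Work on $\Omega$, take such an index $i$, and put $z=x_i^\top v_\gamma$. Sample $i$ contributes a vector of norm at most $(|z|+y_i)\|x_i\|/N$ to the gradient at $v_\gamma$. Applying (7) to $\mathcal E_\gamma^{(i)}$ gives
$$|x_i^\top(v_\gamma-v_\gamma^{(i)})|\le\frac{4\|x_i\|^2}N(|z|+y_i)\le\gamma(|z|+y_i).$$
Together with Lemma 3(c), this yields
$$|x_i^\top v_\gamma^{(i)}|\le3\gamma y_i+2\tau\qquad\text{and}\qquad\|v_\gamma^{(i)}-w^*\|\le Cs .$$
Since $v_\gamma^{(i)}$ is independent of $x_i$, Lemma 2 bounds the unconditional probability of this last event by $C(\gamma s+\tau)$. Sum over $i$. $\Box$

**Lemma 5**: Let $\gamma_1\le\gamma\le\frac1{100}$ and $\rho>0$, and let $k$ be an integer with $1\le k\le m/\omega$. On $\Omega$, outside an event of probability at most
$$\frac{CN}{k}\big(\gamma s+\rho\sqrt{m/k}\big),$$
the following holds for all $v,v'$ within distance $\rho$ of $v_\gamma$: $|W_\gamma(v)|\le2k$, and $D(v)$ and $D(v')$ differ in at most $4k$ entries.

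*Proof*: Put $\tau=\rho\sqrt{2C_1m/k}$. By Lemmas 3(a) and 4 and Markov's inequality, outside an event of the stated probability, at most $k$ indices satisfy $|x_i^\top v_\gamma|\le\gamma y_i+\tau$.

Any $k$ rows satisfy $\|X_S\|^2\le2C_1m$, so fewer than $k$ indices satisfy $|x_i^\top(v-v_\gamma)|>\tau$. Hence
$$U(v)=\{i:|x_i^\top v_\gamma|\le\gamma y_i+|x_i^\top(v-v_\gamma)|\}$$
has at most $2k$ elements. This set contains $W_\gamma(v)$ and every index at which $D(v)$ and $D(v_\gamma)$ differ. $\Box$

### 3.2 Convergence Area near the Teacher

**Theorem 1**: With probability at least $1-C\kappa-C/N$, the event $\Omega$ holds and $\hat v=v_{\gamma_0}$ satisfies, for all $v\in\mathcal B$ and $\eta\in(0,1]$,
$$\|\nabla K(v)-\nabla K(\hat v)\|\le\tfrac18\|v-\hat v\|,\qquad\|T(v)-\hat v\|\le(1-\eta/4)\|v-\hat v\|.\tag{9}$$

*Proof*: Let $\rho=C_3s\gamma_1$, with $C_3$ a large absolute constant, and let $\mathcal B'=\{v\in\mathcal B:\|v-v_{\gamma_1}\|\le\rho\}$. Apply Lemma 5 with $\gamma=\gamma_1$ and $k=\lfloor m/\omega\rfloor$. Its exceptional probability is at most $Cs\omega^{7/2}\le C\kappa$, and we work on the rest of $\Omega$. By Lemma 1(a),
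$$|S|\le4k\quad\Longrightarrow\quad\|X_S\|^2\le5C_1m\le N\gamma_0/100.\tag{10}$$
Since $W_{\gamma_0}(v)\subset W_{\gamma_1}(v)$, it follows that $\chi_{\gamma_0}\le\frac1{100}$ on $\mathcal B'$.

We first show that $W_{\gamma_0}(\hat v)$ is usually empty. By Lemma 3(b,c), $\hat v$ is $Cs\gamma_1$-stationary for $\mathcal E_{\gamma_1}$. So (7) gives $\|\hat v-v_{\gamma_1}\|\le\rho/2$ when $C_3$ is large.

Suppose that $i\in W_{\gamma_0}(\hat v)$. By (5), sample $i$ contributes at most $2y_i\|x_i\|/N\le Cs\gamma_0$ to the gradient at $\hat v$. Therefore $\hat v$ and $v_{\gamma_0}^{(i)}$ are both $Cs\gamma_1$-stationary for $\mathcal E_{\gamma_1}^{(i)}$. By (7) they are within $\rho/2$ of each other, so the segment between them lies in $\mathcal B'$. Thus $i$ is counted in Lemma 4 with $\gamma=\gamma_0$ and $\tau=0$. Outside a further event of probability at most $CN\gamma_0s\le C\kappa$, we conclude that
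$$|x_i^\top\hat v|>\gamma_0y_i\quad\text{whenever }y_i>0.\tag{11}$$
Then $\nabla K(\hat v)=\nabla K_{\gamma_0}(\hat v)$. As $\hat v$ is an interior minimizer of $\mathcal E_{\gamma_0}$, we get $T(\hat v)=\hat v$.

Now let $v\in\mathcal B$ and $h=v-\hat v$. If $v\notin\mathcal B'$, then $\|h\|\ge\rho/2$. For $C_3$ large, Lemma 3 with $\gamma=\gamma_1$ gives
$$\|\nabla K(v)-\nabla K(\hat v)\|\le\tfrac1{100}\|h\|+\gamma_1(\|h\|+Cs)\le\tfrac18\|h\|.$$

If $v\in\mathcal B'$, let $S$ be the set of indices with $y_i>0$ at which $D(v)$ and $D(\hat v)$ differ. Then $|S|\le4k$. For $i\in S$, (11) gives $\gamma_0y_i\le|x_i^\top\hat v|\le|x_i^\top h|$. By (10),
$$\|\nabla K(v)-\nabla K(\hat v)\|\le\frac{\|X_S\|\,\|X_Sh\|}{N\gamma_0}\le\tfrac1{100}\|h\|.$$

This proves the first inequality in (9). By (4) and non-expansiveness of the proximal map, $\|T(v)-T(\hat v)\|\le(q+\eta\epsilon+\eta/8)\|h\|$, which gives the second. $\Box$

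### 3.3 Convergence Area in a Half-Ball

Let $\mathcal H=\{v:\|v\|\le3,\ v^\top w^*>0\}$.

**Lemma 6**: On $\Omega$ the following hold.

(a) If $0<\|v\|\le3$, then $\|T(v)\|\le3$ and $\|T(v)-qv-\eta G(v)\|\le C\eta\delta$.

(b) If $v\in\mathcal H$ and $r=\|v-w^*\|$, then $\|G(v)-\frac12w^*\|\le\min(0.3r,\,Cr^2)$ and $T(v)^\top w^*\ge\eta/5$. In particular $T(\mathcal H)\subset\mathcal H$.

(c) $\mathcal E(T(v))\le\mathcal E(v)-\frac12\|T(v)-v\|^2$ for every $v$.

(d) $\mathcal E$ attains its minimum, which is at least $-C$. Every global minimizer lies in $\mathcal H$ and is a fixed point of $T$.

*Proof*: (a) By (2), (4) and Lemma 1(c), the argument of the proximal map is within $4\eta\epsilon$ of $qv+\eta G(v)$. Its norm is thus at most $3q+\eta/2+4\eta\epsilon\le3$. The proximal map fixes $0$, so $\|T(v)\|\le3$. It moves its argument by $-\eta\zeta$ with $\zeta\in\partial\psi(T(v))$, and $\|\zeta\|\le3\Lambda$.

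(b) With $\bar v=v/\|v\|$, we have $2\pi(G(v)-\frac12w^*)=\sin\theta\,\bar v-\theta w^*$. For $\theta\le\pi/2$, the norm of this vector is at most $\sqrt{\sin^2\theta+\theta^2}$. It is also at most $\theta\|\bar v-w^*\|+\theta-\sin\theta\le C\theta^2$. Both bounds now follow from $\theta\le\frac\pi2\sin\theta$ and $\sin\theta\le r$. Finally $G(v)^\top w^*\ge\frac14$, so (a) gives $T(v)^\top w^*\ge\eta/5$.

(c) Let $u=T(v)-v=-\eta(\nabla F(v)-\nabla K(v)+\zeta)$, where $\zeta\in\partial\psi(T(v))$. The map $\nabla F$ is $1$-Lipschitz, and $K$ and $\psi$ are convex. Hence
$$\mathcal E(T(v))-\mathcal E(v)\le(\nabla F(v)-\nabla K(v)+\zeta)^\top u+\tfrac12\|u\|^2\le-\tfrac12\|u\|^2 .$$

(d) We have $F(v)=\frac12v^\top\nabla F(v)$ and $K(v)=v^\top\nabla K(v)$. So $\mathcal E(w^*)\le-\frac14+C\delta\le-\frac15$, and for $v\ne0$,
$$\mathcal E(v)\ge\tfrac15\|v\|^2-(\bar v^\top G(v)+\epsilon)\|v\|.$$
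The right side is at least $-C$, and it is positive for $\|v\|>3$. If $v^\top w^*\le0$, then $\bar v^\top G(v)\le\frac1{2\pi}$ and the right side is at least $-\frac1{20}$. Also $\mathcal E(0)=0$. So global minimizers exist and lie in $\mathcal H$. By (c) they are fixed points. $\Box$

**Theorem 2**: On the event of Theorem 1, $\hat v$ is the unique global minimizer of $\mathcal E$, and
$$\|T(v)-\hat v\|\le(1-\eta/6)\|v-\hat v\|\qquad\text{for all }v\in\mathcal H .$$

*Proof*: On $\mathcal B$ the inequality follows from (9). For $v\in\mathcal H\setminus\mathcal B$, Lemma 6(a,b) and the bound $\|\hat v-w^*\|\le Cs$ give
$$\|T(v)-\hat v\|\le(1-\eta/5)\|v-\hat v\|+C\eta(s+\delta).\tag{12}$$
Here $\|v-\hat v\|\ge1/(2A\omega)$, so by (3) the last term is at most $\frac\eta{30}\|v-\hat v\|$. Thus $\hat v$ is the only fixed point in $\mathcal H$, and Lemma 6(d) finishes the proof. $\Box$

### 3.4 The Final Result

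**Theorem 3**: There are absolute constants $C_0,C$ such that the following holds for either penalty, every $\lambda>0$, every $d\ge2$ and every $N\ge C_0d$. With probability at least $1-C\kappa-C/N$ over $X$, the loss $E$ has a unique global minimizer $\hat w$, and iteration (1) satisfies
$$\|w^t-\hat w\|\le C\beta\,\varphi^{-3}(1-\eta/6)^t\qquad(t\ge0).$$
This holds simultaneously for all $\eta\in(0,1]$ and all $w^0$ with $0<\|w^0\|\le3\beta$ whose angle $\varphi$ with $-w^*$ satisfies $\varphi^3\ge C\delta$.

In particular, suppose that $w^0$ is independent of $X$, has a uniformly distributed direction, and satisfies $0<\|w^0\|\le3\beta$. Then
$$\mathbb P\{w^t\to\hat w\}\ \ge\ 1-C\kappa-C/N-(C\delta)^{(d-1)/3}.\tag{13}$$

*Proof*: We may assume that $\kappa$ is below any given absolute constant, since otherwise the claim is empty for $C$ large. We have $\omega s\le\kappa$. In the $\ell_1$ case $\|w^*\|_1\ge1$, so $\omega\Lambda\le\omega\sqrt d\,s\le\kappa$. Hence (3) holds when $C_0$ is large. Work on the event of Theorem 1 and put $\hat w=\beta\hat v$.

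It remains to bound the first time $t_0$ at which $v^t\in\mathcal H$. Let $a_t=(v^t)^\top w^*$ and $b_t=\|v^t-a_tw^*\|$, and let $\varphi_t$ be the angle between $v^t$ and $-w^*$. Suppose that $a_t\le0$ and $\varphi_t\ge\varphi$. By (2), Lemma 6(a) and $\varphi^3\ge C\delta$,
$$a_{t+1}\ge qa_t+\eta\,\frac{\varphi_t-\sin\varphi_t\cos\varphi_t}{2\pi}-C\eta\delta\ge qa_t+c\eta\varphi^3,$$
$$b_{t+1}\ge qb_t+\eta\,\frac{\sin^2\varphi_t}{2\pi}-C\eta\delta\ge qb_t>0 .$$
So either $a_{t+1}>0$, or $|a_{t+1}|/b_{t+1}\le|a_t|/b_t$, which means $\varphi_{t+1}\ge\varphi_t$.

By induction, every $t<t_0$ satisfies $0\ge a_t\ge-3q^t+2c\varphi^3(1-q^t)$. Therefore $t_0$ is finite and $q^{-t_0}\le C\varphi^{-3}$. All iterates have norm at most $3$, so Theorem 2 gives, for every $t$,
$$\|v^t-\hat v\|\le5(1-\eta/6)^{t-t_0}\le C\varphi^{-3}(1-\eta/6)^t.$$
Finally, a spherical cap of angular radius $r$ has normalized measure at most $r^{d-1}$, which gives (13). $\Box$

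With $C_0$ large enough, the right side of (13) tends to $1$ whenever $N\to\infty$ and $\kappa\to0$. Indeed, $C\delta\le\frac12$ eventually, and $\delta\to0$ along any subsequence on which $d$ is bounded.

The initialization in [1] is uniform in a ball of radius at most $\varepsilon\sqrt{2\pi/(d+1)}<\frac32$. It is covered in the $\ell_1$ case, and in the $\ell_2$ case for all $\lambda\le\frac12$. For larger $\lambda$ the admissible radius shrinks like $\|\hat w\|$.

**Remark 1** (sign-gradient step): In the $\ell_1$ case, suppose that $\min_j|w_j^*|\ge C's$ for a large absolute constant $C'$. Then Theorem 3 also holds for the iteration $w^{t+1}=w^t-\eta(g(w^t)+\zeta(w^t))$, where $\zeta(w)=\lambda\|w\|_1\mathrm{sign}(w)$.

To see this, note that $\min_j|\hat v_j|\ge C's/2$, so $\hat v$ is a fixed point of this step too. The signs of $v$ and $\hat v$ can differ only if $\|v-\hat v\|\ge C's/2$. Since $\lambda\sqrt d\,\|\hat v\|_1\le2s$, we get
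$$\|\zeta(v)-\zeta(\hat v)\|\le(\Lambda+8/C')\|v-\hat v\|\le\tfrac1{20}\|v-\hat v\|.$$
Thus (9) remains true. Lemma 6(a,b) remains true because $\|\zeta(v)\|\le\Lambda\|v\|$. The convergence proof uses no other property of the step.

**Remark 2** (approximate convergence): Under (3), the event $\Omega$ alone gives
$$\|T(v)-v_{\gamma_1}\|\le(1-\eta/6)\|v-v_{\gamma_1}\|+C\eta s\gamma_1\qquad(v\in\mathcal H).$$
On $\mathcal B$ this follows from (4) and Lemma 3, and off $\mathcal B$ it follows as in (12). So all limit points of the trajectories in Theorem 3, and all global minimizers, lie within $C\beta s\,m\omega^2/N$ of one another. In the $\ell_2$ case, (3) holds for every $\lambda$ once $N\ge C_0d$.

## 4 Sharpness Results and Analysis

We now show that the iteration misses the optimum when $\kappa$ is large. The obstruction is a sample that is never active during training, although activating it at the end would lower the loss. Such a sample has no influence on the trajectory, and the next lemma uses this fact to show that one exists.

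**Lemma 7**: Let $v^0$ be independent of $X$. Let $\mathcal A\subset\{x:x^\top v^t\le0\text{ for all }t\}$ be a set determined measurably by the trajectory $(v^t)$. For every $p>0$,
$$\mathbb P\{\mu(\mathcal A)\ge p\text{ and no }x_i\text{ lies in }\mathcal A\}\le e^{1-Np/e}.$$

*Proof*: Call this probability $P$, and let $j=\lfloor Np/e\rfloor$. We may assume $j\ge1$. Draw $N+j$ samples. Any subset of them defines a trajectory from $v^0$, with the factor $1/N$ kept. Adding samples that are inactive along a trajectory does not change it, by induction on $t$.

For each index set $I$ of size $j$, form $\mathcal A$ from the $N$ samples outside $I$. Let $\mathcal G_I$ be the event that $\mu(\mathcal A)\ge p$, no sample outside $I$ lies in $\mathcal A$, and all samples in $I$ do. By independence, $\mathbb P(\mathcal G_I)\ge p^jP$.

On $\mathcal G_I$, the trajectory of all $N+j$ samples is the same as the one without $I$. So $I$ is exactly the set of indices of samples lying in the set $\mathcal A$ of the full trajectory. The events $\mathcal G_I$ are therefore disjoint, and $\binom{N+j}jp^jP\le1$. Hence $P\le(j/(Np))^j\le e^{-j}$. $\Box$

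**Theorem 4**: Fix $\eta\in(0,1]$ and $\alpha\in(0,1)$. Let $N\to\infty$ with
$$L^{200/\eta}\le d\le N/L^{200/\eta},\qquad\kappa\ge1 .$$
In the $\ell_1$ case assume also that
$$\min_j|w_j^*|\ge\alpha/\sqrt d,\qquad\|w^*\|_1\le(1-\alpha)\sqrt d,\qquad\lambda=o(d^{-3/2}).\tag{14}$$
Let $w^0$ be random as in (13). Then iteration (1) converges with probability $1-o(1)$, but
$$\mathbb P\{w^t\text{ converges to a global minimizer of }E\}\le e^{1-c\kappa}+o(1),$$
where $c>0$ depends only on $\eta$ and $\alpha$.

*Proof*: In this proof constants may depend on $\eta$ and $\alpha$. For large $N$ we have $m=d$, $s\le L^{-100}$ and $\delta\le2L^{-66/\eta}$, so (3) holds. Put
$$\Delta=sd/N=\kappa/N\ge1/N,\qquad n=v^0/\|v^0\|,\qquad\xi=\nabla F(w^*)-\nabla K(w^*)+\nabla\psi(w^*).$$

In the $\ell_1$ case $s=o(d^{-1/2})$. So every point $v'$ within $Cs$ of $w^*$ has the signs of $w^*$ and satisfies $|v'_j|\ge\alpha/(2\sqrt d)$. In both cases, then, $\psi$ is quadratic on this neighborhood, with a constant Hessian $Q$ satisfying $0\preceq Q\preceq\Lambda I$. Moreover, for such $v'$, any $v$ and any $\zeta\in\partial\psi(v)$,
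$$\|\zeta-\nabla\psi(v')\|\le C\Lambda\|v-v'\|.\tag{15}$$
Indeed, in the $\ell_1$ case $\zeta=\lambda\|v\|_1z$ with $z\in\partial\|\cdot\|_1(v)$. We have $\big|\|v\|_1-\|v'\|_1\big|\le\sqrt d\,\|v-v'\|$ and $|z_j-\mathrm{sign}(v'_j)|\le2|v_j-v'_j|/|v'_j|$.

*Step 1: typical data.* With probability $1-o(1)$, the event $\Omega$ and the following three properties hold.

(P1) Every positive label lies in $[N^{-2},2\sqrt L]$. This follows from a union bound.

(P2) $\max_i|x_i^\top\xi|\le Cs\sqrt L$. In the $\ell_1$ case, $\xi=\lambda\|w^*\|_1\mathrm{sign}(w^*)$ is deterministic with norm $s$, and the Gaussian tail bound applies. In the $\ell_2$ case, $\xi$ is given by (8). With its $i$-th term removed, it is independent of $x_i$ and has norm at most $Cs$ on $\Omega$. The removed term contributes $(1-\beta)y_i\|x_i\|^2/N\le Cs\sqrt L$.

(P3) $n^\top w^*=o(1)$, and the Gram matrix of $(w^*,n,\xi/s)$ has its eigenvalues in $[c,C]$. The vector $n$ is uniform and independent of $X$, so it is asymptotically orthogonal to the other two. In the $\ell_1$ case, $\xi/s$ is a unit vector whose inner product with $w^*$ lies in $[0,1-\alpha]$. In the $\ell_2$ case, use the decomposition in the proof of Lemma 1(d). The component of $\xi$ along $w^*$ is $o(s)$, and the orthogonal component has norm $(1+o(1))(1-\beta)\sqrt{d/(2N)}\asymp s$.

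Now set
$$\gamma=dL^{10}/N,\qquad\tilde v=v_\gamma,\qquad\rho=\Delta L^{20},\qquad k=\lfloor dL^{-20}\rfloor .$$
The exceptional probability in Lemma 5 is at most $CsL^{50}=o(1)$, so we may assume its conclusion as well. Steps 2–5 take place on the intersection of these events.

*Step 2: the iteration near $\tilde v$.* By (6), $\chi_\gamma(v)\le C(L\|v-w^*\|+L^{-8})$ on $\mathcal B$. Compare $\nabla\mathcal E_\gamma(\tilde v)=0$ with $\nabla\mathcal E_\gamma(w^*)=\xi$, using (4), (15) and Lemma 3. This gives
$$\tilde v=w^*-2\xi+O(sL^{-8}).\tag{16}$$

Let $h=v-\tilde v$ with $\|h\|\le L^{-4}$, so that $v\in\mathcal B$. If $\|h\|\le\rho$, then $W=W_\gamma(v)$ has at most $2k$ elements, and $\|X_W\|\le C\sqrt d$. By (P2), (16) and $\rho\le sL^{-8}$,
$$\|X_W(v-w^*)\|\le Cs\sqrt{kL}+C\sqrt d\,sL^{-8}\le C\sqrt d\,sL^{-8}.$$
Lemma 3(b) then gives $\|\nabla K(v)-\nabla K_\gamma(v)\|\le C\Delta L^{-8}$. If $\|h\|>\rho$, the same lemma bounds this difference by $\gamma\|h\|+C\Delta L^{10}\le CL^{-8}\|h\|$.

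For some $\zeta\in\partial\psi(T(v))$ we have
$$T(v)-\tilde v=h-\eta\big(\nabla F(v)-\nabla F(\tilde v)\big)+\eta\big(\nabla K(v)-\nabla K_\gamma(\tilde v)\big)-\eta\big(\zeta-\nabla\psi(\tilde v)\big).$$
On $[\tilde v,v]$ the map $\nabla K_\gamma$ is $CL^{-3}$-Lipschitz. By (15), the last term is at most $C\Lambda\|T(v)-\tilde v\|$ and can be absorbed. With (4) we obtain
$$\|T(v)-\tilde v-qh\|\le C\big(L^{-3}\|h\|+L^{-8}\Delta\big)\qquad\text{for }\|h\|\le L^{-4}.\tag{17}$$

*Step 3: the direction of approach.* Let $t_1$ and $t_2$ be the first times at which $q^t\le L^{-5}$ and $q^t\le\Delta L^{-3}$, respectively. Then $t_1<t_2\le CL$ and $2^{t_1}\le2L^{7/\eta}$. We claim that for $1\le t\le t_2$,
$$v^t=\tilde v+q^t(a_tw^*+b_tn+e_t),\qquad|a_t|\le C,\quad c\le b_t\le C,\quad\|e_t\|\le CL^{-2},\tag{18}$$
for suitable scalars $a_t,b_t$ and vectors $e_t$, and that
$$\|v^t-\tilde v\|\le C\Delta L^{-3}\qquad\text{for }t\ge t_2.\tag{19}$$

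The initial angle to $w^*$ is $\pi/2+o(1)$. By (2) and Lemma 6(a), we can write $v^1=A_1w^*+B_1n+O(\delta)$ with $B_1\ge c$, and $(v^1)^\top w^*\ge\eta/5$. By Lemma 6(b), $v^t\in\mathcal H$ and $\|v^t\|\ge\eta/5$ for all $t\ge1$.

Each later step therefore multiplies $v^t$ by the scalar $q+\eta\sin\theta_t/(2\pi\|v^t\|)\in[q,2]$, where $\theta_t$ is its angle with $w^*$. It then adds a multiple of $w^*$ and an error $O(\delta)$. So for $1\le t\le t_1$,
$$v^t=A_tw^*+B_tn+O(2^t\delta),\qquad B_t\ge cq^t,\qquad2^t\delta\le CL^{-59}.$$

Lemma 6 also shows that $r_t=\|v^t-w^*\|$ satisfies
$$r_{t+1}\le(1-\eta/5)r_t+C\delta\qquad\text{and}\qquad r_{t+1}\le(q+Cr_t)r_t+C\delta .$$
The first inequality gives $\sum_{1\le t\le t_1}r_t\le C$. The second then gives $r_t\le Cq^t$ for $t\le t_1$. Since $n^\top w^*=o(1)$, we get $|A_t-1|+B_t\le Cq^t$. As $\|\tilde v-w^*\|\le Cs$, this proves (18) for $t\le t_1$.

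For $t_1\le t<t_2$, put $z_t=q^{-t}(v^t-\tilde v)$. As long as $\|z_t\|\le L$, the estimate (17) applies and gives
$$\|z_{t+1}-z_t\|\le C(L^{-3}\|z_t\|+L^{-5}).$$
There are at most $CL$ such steps. By induction, $\|z_t\|\le C$ and $\|z_t-z_{t_1}\|\le CL^{-2}$ up to time $t_2$, which proves (18). After time $t_2$, (17) gives
$$\|v^{t+1}-\tilde v\|\le(1-\eta/4)\|v^t-\tilde v\|+CL^{-8}\Delta,$$
and (19) follows.

*Step 4: the rest of the trajectory has polynomial length.* Let $u_t=v^{t+1}-v^t$ and $J_t=\nabla K(v^{t+1})-\nabla K(v^t)$. For $t\ge t_2$,
$$(I+\eta Q)u_{t+1}=u_t-\eta\big(\nabla F(v^{t+1})-\nabla F(v^t)\big)+\eta J_t .$$
If $J_t=0$, then $\|u_{t+1}\|\le(1-\eta/4)\|u_t\|$.

If $J_t\ne0$, then by Lemma 5 it has the form $\frac1N\sum_{i\in S}\pm y_ix_i$ with $1\le|S|\le4k$ and all $y_i>0$. The lower bound in Lemma 1(a) and (P1) give $\|J_t\|\ge N^{-3}$. Hence $\|u_t\|+\|u_{t+1}\|\ge cN^{-3}$.

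By Lemma 6(c,d), $\sum_t\|u_t\|^2\le C$, so the second case occurs at most $CN^6$ times. Between these times the steps decay geometrically. Therefore
$$\sum_{t\ge t_2}\|u_t\|\le CN^6.\tag{20}$$
In particular, $v^t$ converges to some point $v^\infty$.

*Step 5: a set of overlooked inputs.* Define, from the trajectory alone,
$$\mathcal A=\Big\{x:\ x^\top v^t\le0\text{ for all }t\ge0,\quad\liminf_tx^\top v^t\ge-\frac\Delta{20},\quad x^\top w^*\ge\frac s2\Big\}.$$
We show that $\mu(\mathcal A)\ge c\Delta$. Fix the data and $v^0$, and let $x\sim\mu$ be a fresh vector. Consider the conditions
$$x^\top\tilde v\in\Big[-\frac\Delta{40},-\frac\Delta{80}\Big],\qquad x^\top n\in[-2,-1],\qquad\frac{x^\top(w^*-\tilde v)}s\in[1,2].\tag{21}$$
By (P3) and (16), the three vectors involved have a Gram matrix with eigenvalues in $[c,C]$. So (21) has probability at least $c\Delta$. It depends only on the projection $x'$ of $x$ onto their span. It implies $\|x'\|\le C$ and $x^\top w^*\in[s/2,2s]$.

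The remainder $x''=x-x'$ is Gaussian and independent of $x'$. By (18), $\mathbb E\sum_{t\le t_2}|x''^\top e_t|\le C/L$. So, with conditional probability $1-o(1)$,
$$\max_{1\le t\le t_2}|x^\top e_t|\le L^{-1/2}.$$
By (20), the set $\{v^t:t\ge t_2\}$ contains an $N^{-3}$-net of itself with at most $CN^9$ points. Apply (19) and a Gaussian union bound over this net, together with $\|x\|\le2\sqrt d$. With conditional probability $1-o(1)$,
$$\sup_{t\ge t_2}|x^\top(v^t-\tilde v)|\le C\sqrt L\,\Delta L^{-3}+2N^{-3}\sqrt d\le\Delta/L .$$

Suppose that (21) and these two bounds hold. Then $x^\top v^0<0$. For $1\le t\le t_2$, (18) gives
$$x^\top v^t\le q^t(Cs-c+L^{-1/2})<0 .$$
For $t\ge t_2$ we have $x^\top v^t\in[-\Delta/20,0]$. Thus $x\in\mathcal A$, which proves $\mu(\mathcal A)\ge c\Delta$.

*Step 6: the limit is not optimal.* Apply Lemma 7 with $p=c\Delta=c\kappa/N$. Outside an event of probability $e^{1-c\kappa}+o(1)$, all the properties above hold and some sample $x_i$ lies in $\mathcal A$. This sample has $y_i\ge s/2$ and $|x_i^\top v^\infty|\le\Delta/20$. By Lemma 1(a), $d/2\le\|x_i\|^2\le Cd$.

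Take $h=sx_i/(4N)$. The second difference of $F+\psi$ at $v^\infty$ with increment $h$ is at most $\|h\|^2$. Every term of $K$ has a non-negative second difference, and
$$\sigma(z+u)+\sigma(z-u)-2\sigma(z)=\max(|u|-|z|,0).$$
Keeping only the $i$-th term of $K$, we find
$$\begin{aligned}\mathcal E(v^\infty+h)+\mathcal E(v^\infty-h)-2\mathcal E(v^\infty)&\le\|h\|^2-\frac s{2N}\big(x_i^\top h-|x_i^\top v^\infty|\big)\\&=\frac s{2N}\Big(|x_i^\top v^\infty|-\frac{s\|x_i\|^2}{8N}\Big)\le\frac s{2N}\Big(\frac\Delta{20}-\frac\Delta{16}\Big)<0 .\end{aligned}$$
So one of the points $v^\infty\pm h$ has a smaller loss than $v^\infty$. $\Box$

Table 1 combines Theorems 3 and 4.

**Table 1.** Limiting probability of convergence to the global minimizer, for $N$ and $d$ as in Theorem 4.

| Setting | Tends to $1$ if | Tends to $0$ if |
|---|---|---|
| $\ell_2$, any $\lambda$ | $\frac\lambda{1+\lambda}\ll\sqrt{N/d^3}$ | $\frac\lambda{1+\lambda}\gg\sqrt{N/d^3}$ |
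| $\ell_2$, fixed $\lambda>0$ | $N\gg d^3$ | $N\ll d^3$ |
| $\ell_1$, teachers as in (14) | $\lambda\ll d^{-2}$ | $d^{-2}\ll\lambda\ll d^{-3/2}$ |

We draw three conclusions. $(i)$ The two sides of each threshold meet with no logarithmic gap. For the $\ell_2$ penalty, the second row settles the case $\lambda=0.5$ raised in [1]. $(ii)$ More data enlarges the admissible range of $\lambda$ for the $\ell_2$ penalty, whereas the $\ell_1$ threshold does not depend on $N$ in this regime. An example of a teacher in (14) is one with half of its coordinates twice as large as the others. $(iii)$ The failure concerns exact optimality. By Remark 2, the limit remains close to the optimum.

## 5 Conclusion and Future Work

We studied the convergence question of [1] for the discrete iteration on the sampled loss. When $N\ge C_0d$ and $\kappa\to0$, the iteration converges linearly to the unique global minimizer with probability tending to one, for both penalties. Under the hypotheses of Theorem 4, this probability tends to zero when $\kappa\to\infty$.

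Our converse does not cover $N/d$ below a power of $\log N$, and we have not determined the limiting probability when $\kappa$ tends to a positive constant. For sparse teachers with the $\ell_1$ penalty, Theorem 3 applies but we do not claim it is sharp. We expect the sparsity to take over much of the role of $d$ there.
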